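\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\renewcommand{\hat}{\widehat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}

\begin{document}

\begin{center}
\Large\bf Robust Aggregation in Many Metrics at Once
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The GROS procedure combines $K$ estimators into one that is accurate whenever more than half of them are. It does so for one metric, fixed in advance. We ask whether a single aggregate can have this property for a whole scale of metrics. For the $L^p$ distances, $1\le p\le\infty$, it can, with an absolute constant. For the Wasserstein distances $W_p$ over a geodesic space, it can if and only if that space is a tree. For measures in the plane, and for persistence diagrams, any $m\ge3$ exponents can be served together exactly when the proportion of outliers is below $1/m$. We also find the statistical price. For measures in the plane and $m$ exponents in $[2,\infty]$, the number of groups must be multiplied by $m$ and the constant in the deviation bound by $m^{1/2-1/p}$. If all exponents are required, no aggregate improves on Markov's inequality for a single group by more than a constant factor.
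\end{abstract}

\section{Introduction}

A standard way of making an estimator robust is to compute it on $K$ disjoint groups of observations and to let the results $\mu_1,\dots,\mu_K$ vote. In a metric space the idea goes back to \cite{NY}, and it was developed in \cite{HS} and, for Banach spaces, in \cite{Min}. The version called GROS by Cholaquidis, Joly and Moreno \cite{CJM} returns the centre of a smallest ball containing more than half of the $\mu_j$. If a majority lies within $t$ of a point $\eta$, this centre lies within $2t$ of $\eta$. Hence $\lceil8\log(1/\delta)\rceil$ groups turn a mean squared error bound into a bound with confidence $1-\delta$. For recent work on the same rule, see \cite{NBJ}.

Every use of GROS begins with a choice of metric. In \cite{CJM}, regression functions are aggregated in $L^2$ and persistence diagrams in the Wasserstein distance $W_1$. The uniform norm and the bottleneck distance $W_\infty$ would be equally natural. The group estimators need not depend on this choice, and they may be accurate for many exponents, but the aggregate is only guaranteed for one. Must the exponent be chosen before aggregating?

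The robust aggregates that we know of for measures (see, for instance, \cite{ABCM,CCE,BTZ}) and for persistence diagrams (see \cite{Tur,STDT}) are built for one exponent at a time. Three earlier results come closer to the question. In \cite{DDXZ}, two pseudometrics are handled by intersecting two majorities. The pointwise median of functions, see \cite{HS}, uses no exponent, but its constant in $L^p$ can be of order $K^{1/p}$ when the majority is narrow. In \cite{CC} it is shown that estimating a mean in an unknown Mahalanobis norm costs a factor that grows with the dimension. To our knowledge, the question has not been studied for the Wasserstein scale, nor for the $L^p$ scale up to the breakdown point. We prove the following.
\begin{itemize}
\item One function, piecewise equal to the $\mu_j$, has the majority property of GROS in every $L^p$, with constant $62$ (Theorem \ref{thm:Lp}). Piecewise aggregates are the class proposed for regression in \cite[Section 4.3]{CJM}. No weighted average of the $\mu_j$ can do this.
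\item For the Wasserstein distances over a geodesic space, such an aggregate exists for all $K$ if and only if the space is a tree (Theorems \ref{thm:tree} and \ref{thm:char}).
\item For measures in dimension two or more, and for persistence diagrams, $m\ge3$ given exponents allow $b$ outliers if and only if $b<K/m$. With infinitely many exponents, not even one outlier is allowed (Theorem \ref{thm:plane}).
\item The obstruction persists for independent estimators without contamination, and we bound its cost from both sides (Theorem \ref{thm:price} and Corollary \ref{cor:none}).
\end{itemize}

Several ingredients have precedents. Our choice of a sparse set of exponents resembles the discretizing sequences of interpolation theory \cite{BK}, and the way we join the pieces resembles Lepski's method \cite{Lep}. Seeking one solution that is nearly optimal in all norms is a theme in approximation algorithms \cite{AERW}. Lowering $W_p$ by laying down chains of atoms is the device of \cite{ANN}, used there for a single exponent. The obstruction that we build from such chains is a simplex, as in \cite{CC}.

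The paper is organized as follows. Section 2 states the problem and constructs the aggregate. Section 3 proves the impossibility results. Section 4 derives the consequences for confidence bounds, and Section 5 lists some remaining questions.

\section{Robust aggregation for a family of metrics}

Let $(E,d)$ be a Polish metric space and write $[K]=\{1,\dots,K\}$. We consider three spaces $\M$, each with distances $d_p$, $1\le p\le\infty$, which may be infinite.
\begin{itemize}
\item[(F)] $\M$ consists of the measurable maps from a measure space to $E$, and $d_p(f,g)=\|d(f,g)\|_p$. The inputs satisfy $d(\mu_i,\mu_j)\in L^1\cap L^\infty$.
\item[(W)] $\M$ consists of the Borel probability measures on $E$, and $d_p=W_p$. The inputs are empirical measures, that is, uniform measures on finite multisets.
\item[(D)] $\M$ consists of the persistence diagrams, and $d_p=W_p$ is the infimum of the $\ell^p$ norm of the lengths in a matching. Points may be matched to the diagonal, and lengths are measured in any fixed norm on $\R^2$. The inputs are finite diagrams.
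\end{itemize}
A \emph{rule} $T$ maps $K$ inputs to an arbitrary element of $\M$.

\begin{definition}
Let $\PP\subset[1,\infty]$ and let $0\le b<K$ be an integer. A rule $T$ tolerates $b$ outliers on $\PP$ if there is a constant $C<\infty$ such that
\begin{equation}\label{eq:def}
d_p\big(T(\mu_1,\dots,\mu_K),\eta\big)\le C\max_{j\in I}d_p(\mu_j,\eta)
\end{equation}
for all inputs, all $p\in\PP$, all $\eta\in\M$ and all $I\subset[K]$ with $|I|\ge K-b$.
\end{definition}

For a single exponent and $b<K/2$, inequality \eqref{eq:def} with $C=2$ is the property of GROS in \cite[Lemma 1]{CJM}. Finitely many exponents can be handled by intersecting majorities.

\begin{lem}\label{lem:finite}
If $|\PP|=m\ge2$ and $b<K/m$, some rule tolerates $b$ outliers on $\PP$ with $C=3$.
\end{lem}
\begin{proof}
For each $p$, let $I_p$ index $K-b$ inputs of least $d_p$-diameter. Since $mb<K$, some index belongs to every $I_p$, and we return that input. Let $t$ be the maximum in \eqref{eq:def}. The diameter of $I_p$ is at most $2t$, and $I_p$ meets $I$. So every input indexed by $I_p$ is within $3t$ of $\eta$.
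\end{proof}

\begin{remark}
The usual rules do not solve the problem for all exponents, even for real functions. Take distinct $\theta_j=1/p_j$, and let $\mu_j=\Lambda^{-\theta_j^2}\mathbf 1_{A_j}$, where the $A_j$ are disjoint and have measures proportional to $\Lambda^{2\theta_j}$. Then $\|\mu_j\|_{p_i}=\Lambda^{-(\theta_i-\theta_j)^2}\|\mu_i\|_{p_i}$. A weighted average gives weight at least $1/K$ to some $\mu_i$, so it violates \eqref{eq:def} for $p=p_i$, $\eta=0$, $b=1$ and $\Lambda$ large. This covers GROS in $L^2$ and every rule that selects an input.

For the pointwise median, take the $k$ basis vectors of $\R^k$ and $k-1$ copies of $(1,\dots,1)$. A majority has norm $1$, while the median has norm $k^{1/p}$.
\end{remark}

\subsection{A piecewise aggregate}

We work in (F) or (W). In (W), we repeat points so that all inputs have the same number $N$ of points. Distances between inputs are then minima over permutations. For $\theta\in[0,1]$, put
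\[
\rho(\theta)=\min_{|I|>K/2}\ \max_{i,j\in I}d_{1/\theta}(\mu_i,\mu_j).
\]
This function is continuous. If it vanishes somewhere, a majority of the inputs coincide. We then return their common value, which satisfies \eqref{eq:def} with $C=1$ for $b<K/2$. From now on, $\rho>0$.

Let $h$ be the greatest convex minorant of $\log\rho$. It is continuous, it equals $\log\rho$ on a closed set $\Gamma$ containing $0$ and $1$, and it is affine on each component of $[0,1]\setminus\Gamma$. The \emph{defect} of an interval is the largest amount by which the chord of $h$ over that interval exceeds $h$. Short intervals have small defect, and the components of $[0,1]\setminus\Gamma$ have defect zero. So there is a partition
\[
1=\theta_0>\theta_1>\dots>\theta_n=0,\qquad\theta_k\in\Gamma,
\]
whose intervals all have defect at most $\log3$. We take one with $n$ minimal.

Write $p_k=1/\theta_k$ and $\rho_k=\rho(\theta_k)=e^{h(\theta_k)}$, and let $I_k$ attain the minimum that defines $\rho_k$. For $1\le k\le n$, let $g_k$ be an input with index in $I_{k-1}\cap I_k$. In (W), we represent $g_1,g_2,\dots$ successively as maps on $[N]$, with the uniform probability, so that each pair $(g_k,g_{k+1})$ is an optimal coupling for $W_{p_k}$. In both settings,
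\[
D_k:=d(g_k,g_{k+1})\quad\text{satisfies}\quad\|D_k\|_{p_k}\le\rho_k,\qquad0<k<n.
\]
For $0<k<n$, let $\ell_k$ be a supporting line of $h$ at $\theta_k$, and set $s_k=e^{\ell_k(0)}$. Let $\tau(\omega)$ be the largest $k$ with $D_k(\omega)>s_k$, or $0$ if there is none. The aggregate is
\begin{equation}\label{eq:agg}
\hat\mu(\omega)=g_{\tau(\omega)+1}(\omega).
\end{equation}
In (W), we return the law of this map.

\begin{lem}\label{lem:nodes}
For $0\le l\le n$ and $j\in I_l$, we have $d_{p_l}(\hat\mu,\mu_j)\le10\rho_l$.
\end{lem}
\begin{proof}
Fix $0<k<n$. The function $h-\ell_k$ is convex, nonnegative and zero at $\theta_k$, so it is monotone on each side of $\theta_k$. It has the same defects as $h$, and on an interval of monotonicity the defect is at most the absolute increment. By the minimality of $n$, the union of two consecutive intervals has defect greater than $\log3$. Therefore
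\begin{equation}\label{eq:decay}
e^{\ell_k(\theta_l)}\le3^{-\lfloor|k-l|/2\rfloor}\rho_l.
\end{equation}
If $k<l<n$, the function $\ell_l-\ell_k$ is nonincreasing. Comparing its values at $0$ and $\theta_l$ gives $s_k\le3^{-\lfloor(l-k)/2\rfloor}s_l$. Since $\sum_{r\ge1}3^{-\lfloor r/2\rfloor}=2$,
\begin{equation}\label{eq:geom}
\sum_{0<k<l}s_k\le2s_l,\qquad0<l<n.
\end{equation}

Let $D_k^+=D_k\mathbf 1_{\{D_k>s_k\}}$ and $D_k^-=D_k-D_k^+$. Write $e^{\ell_k(\theta)}=s_kv^\theta$, so that $\int(D_k/s_k)^{p_k}\le v$. It follows that $\int(D_k^+/s_k)^p\le v$ for $p\le p_k$, and $\int(D_k^-/s_k)^p\le v$ for $p_k\le p<\infty$. Also, $D_k^-\le s_k$. Thus
\begin{equation}\label{eq:split}
\|D_k^+\|_{p_l}\le e^{\ell_k(\theta_l)}\ \text{ if }l<k,\qquad
\|D_k^-\|_{p_l}\le e^{\ell_k(\theta_l)}\ \text{ if }l>k.
\end{equation}

Put $g_0=g_1$ and $D_0=D_n=0$. Where $\tau<l$, we have $d(\hat\mu,g_l)\le\sum_{\tau<k<l}D_k^-$. Where $\tau\ge l$, we have
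\[
d(\hat\mu,g_l)\le\sum_{k=l}^{\tau}D_k\le D_l+\sum_{l<k<n}D_k^++\sum_{l<k<\tau}s_k.
\]
If the last sum is not empty, then $\tau>l$ and the sum is at most $2D_\tau^+$ by \eqref{eq:geom}. So, everywhere,
\[
d(\hat\mu,g_l)\le D_l+\sum_{0<k<l}D_k^-+3\sum_{l<k<n}D_k^+.
\]
By \eqref{eq:decay} and \eqref{eq:split}, the $L^{p_l}$ norm of the right side is at most $(1+2+6)\rho_l$. Lastly, $d_{p_l}(g_l,\mu_j)\le\rho_l$, because both inputs are indexed by $I_l$.
\end{proof}

We now pass to the other exponents. Let $|I|>K/2$ and $t=\max_{j\in I}d_p(\mu_j,\eta)<\infty$. Write $1/p=(1-\alpha)\theta_{k-1}+\alpha\theta_k$ with $0\le\alpha\le1$. The bound on the defect gives
\[
\rho_{k-1}^{1-\alpha}\rho_k^\alpha\le3e^{h(1/p)}\le3\rho(1/p)\le6t.
\]
Choose $j\in I\cap I_{k-1}$ and $j'\in I\cap I_k$. In (F), apply the triangle inequality to $D=d(\hat\mu,\eta)$, once through $\mu_j$ and once through $\mu_{j'}$. With Lemma \ref{lem:nodes}, this gives nonnegative functions such that
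\begin{equation}\label{eq:two}
\begin{gathered}
D\le U+V,\qquad D\le U'+V',\\
\|U\|_{p_{k-1}}\le10\rho_{k-1},\qquad\|U'\|_{p_k}\le10\rho_k,\qquad\|V\|_p,\|V'\|_p\le t.
\end{gathered}
\end{equation}
Hence $D\le V+V'+U^{1-\alpha}(U')^\alpha$, and H\"older's inequality yields
\begin{equation}\label{eq:holder}
\|D\|_p\le2t+10\rho_{k-1}^{1-\alpha}\rho_k^\alpha\le62t.
\end{equation}
This proves the first main result.

\begin{thm}\label{thm:Lp}
In {\rm(F)}, for every $K$ and every $b<K/2$, the rule \eqref{eq:agg} tolerates $b$ outliers on $[1,\infty]$ with $C=62$.
\end{thm}

\begin{remark}
The same constant holds in (W) for $E=\R$: aggregate the quantile functions and return the law of the result.
\end{remark}

\subsection{Measures on a tree}

Lemma \ref{lem:nodes} holds in (W) for every $E$. The difficulty lies in \eqref{eq:two}, whose two inequalities now refer to different couplings of $\hat\mu$ and $\eta$. On a tree, one coupling can replace both.

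A geodesic space is a \emph{tree} (an $\R$-tree) if each side of every geodesic triangle lies in the union of the other two. Finitely many points of such a space span a finite metric tree, see \cite{Ev}. For $x,y\in[0,\infty)^N$, write $x\prec_wy$ if, for each $k$, the sum of the $k$ largest entries of $x$ is at most that of $y$. This holds if and only if $\sum_i(x_i-u)_+\le\sum_i(y_i-u)_+$ for all $u\ge0$. It also holds if and only if $x\le Ay$ coordinatewise for some doubly stochastic matrix $A$, see \cite{MOA}.

\begin{lem}\label{lem:match}
Two multisets of $N$ points in a tree have a matching whose vector of lengths $D$ satisfies $D\prec_w6D'$ for the vector of lengths $D'$ of every other matching.
\end{lem}
\begin{proof}
Call the points red and blue. Root the finite tree they span, taking all the points to be vertices. A point is \emph{below} $e$ if its path to the root contains $e$. Let $X(e)$ and $Y(e)$ count the red and blue points below $e$. Place $N$ \emph{slots} at the vertices so that exactly $\min(X(v),Y(v))$ slots are below each vertex $v$. This is possible because that number is at least the sum of the corresponding numbers for the children of $v$.

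We assign the red points to slots, treating the vertices from the leaves to the root. At a vertex $v$, first give each slot at $v$ to an unassigned red point below $v$. Then, as long as there are red points $x,x'$ below $v$ with $x$ unassigned, $x'$ assigned and $d(x',v)<d(x,v)/2$, transfer the slot of $x'$ to $x$. This terminates, since each transfer lowers the total distance from the unassigned points to $v$. Whenever $x$ receives a slot during the treatment of $v$, set $a(x)=d(x,v)$.

By induction, that slot is below $v$ and within $a(x)/2$ of $v$. Indeed, a slot held by $x'$ is no farther from $v$ than $x'$ is. So at the end, each red point $x$ is within $\frac32a(x)$ of its slot.

Fix $u\ge0$, and let the unassigned points travel towards the root as the procedure advances. A point that loses its slot restarts at the vertex being treated. Charge $(a(x)-u)_+$ to an assigned point, and $2(d(x,e)-u)_+$ to an unassigned point that has reached $e$. The total charge starts at zero. Filling a new slot does not increase it. Neither does a transfer, since $2(d(x',v)-u)_+\le(d(x,v)-u)_+$. Consequently,
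\[
\sum_x(a(x)-u)_+\le2\int O(e)\,de,
\]
where the integral runs over the edges and $O(e)$ counts the unassigned points $x$ passing $e$ with $d(x,e)>u$.

Let $e$ be interior to an edge. At that stage, $(X(e)-Y(e))_+$ red points below $e$ are unassigned. Moreover, $d(x',e)\ge d(x,e)/2$ for all assigned $x'$ and unassigned $x$ below $e$, since this held at the lower end of the edge. Let $Z(e)$ count the red points below $e$ within distance $u/2$ of it. If $O(e)>0$, all of these are unassigned, so
\[
O(e)\le X(e)-Y(e)-Z(e).
\]
Any matching sends at least $X(e)-Y(e)$ red points from below $e$ through $e$. Hence at least $O(e)$ of its paths contain $e$ at distance more than $u/2$ from their red end. Integrating,
\[
\sum_x(a(x)-u)_+\le2\sum_i(D'_i-u/2)_+=\sum_i(2D_i'-u)_+.
\]
Thus $a\prec_w2D'$. The same procedure for the blue points, with the same slots, gives a vector $a'\prec_w2D'$. Match the two points that share each slot. Then $D\le\frac32(a+a')$, and so $D\prec_w6D'$.
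\end{proof}

\begin{thm}\label{thm:tree}
In {\rm(W)}, if $E$ is a tree, then for every $K$ and every $b<K/2$ the rule \eqref{eq:agg} tolerates $b$ outliers on $[1,\infty]$ with $C=372$.
\end{thm}
\begin{proof}
Suppose first that $\eta$ is empirical, and repeat points so that all multisets have the same size. With $j,j'$ as above, compose a $W_{p_{k-1}}$-optimal matching from $\hat\mu$ to $\mu_j$ with a $W_p$-optimal matching from $\mu_j$ to $\eta$. Its lengths are at most $U+V$, with norms as in \eqref{eq:two}. Let $D$ be given by Lemma \ref{lem:match} for $\hat\mu$ and $\eta$. Then $D/6\le AU+AV$ for some doubly stochastic $A$, and $A$ increases no $\ell^p$ norm. The same argument applies through $\mu_{j'}$, with the same $D$. So \eqref{eq:two} holds for $D/6$, and \eqref{eq:holder} gives $W_p(\hat\mu,\eta)\le372t$.

If $p<\infty$ and $t<\infty$, a general $\eta$ is a $W_p$-limit of empirical measures. The case $p=\infty$ follows because $W_p$ increases to $W_\infty$.
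\end{proof}

\section{Obstructions to simultaneous aggregation}

We will construct $m$ measures, each of which is the only outlier for one of $m$ given exponents. They differ in the position of a single atom. This atom can be displaced by shifting a chain of other atoms, and each of the chains that matter is cheap for just one exponent.

\begin{definition}
A circuit of order $m\ge3$ in $E$ consists of disjoint sets $Q_1,\dots,Q_m$, called nodes, each the image of a rectifiable path, and finitely many disjoint geodesic segments, called links, with colours in $[m]$, such that:
\begin{enumerate}[(i)]
\item a link of colour $k$ meets the nodes exactly at its endpoints, which lie in two different nodes other than $Q_k$;
\item for each $k$, the links of colour $k$ connect all the nodes other than $Q_k$.
\end{enumerate}
\end{definition}

\begin{lem}\label{lem:circuit}
A normed plane contains circuits of every order. A geodesic space that is not a tree contains a circuit of order $3$.
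\end{lem}
\begin{proof}
In the plane, let $Q_j$ be a small circle centred at $(j,(-1)^j)$. Whenever $1\le|j-j'|\le2$, join $Q_j$ to $Q_{j'}$ by $m-2$ parallel segments close to the line of centres, one of each colour other than $j$ and $j'$. The underlying graph is a strip of triangles. It has no crossings, and it stays connected when any vertex is deleted.

If $E$ is not a tree, some side of a geodesic triangle contains a subsegment disjoint from the other two sides. Place three disjoint links inside this subsegment, coloured $3,1,2$ in that order. Let $Q_2$ and $Q_3$ be the two closed pieces between them, and let $Q_1$ be the closure of the rest of the triangle.
\end{proof}

\begin{lem}\label{lem:simplex}
Let $m\ge3$, let $p_1,\dots,p_m\in[1,\infty]$ be distinct, and let $\epsilon>0$. Consider {\rm(D)}, or {\rm(W)} over a normed space of finite dimension at least two. There are inputs $\nu_1,\dots,\nu_m$ and numbers $R_1,\dots,R_m>0$ such that:
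\begin{enumerate}[(a)]
\item $W_{p_i}(\nu_j,\nu_{j'})\le\epsilon R_i$ whenever $j,j'\ne i$;
\item $W_{p_i}(\nu_i,\nu_j)\le(1+\epsilon)R_i$ for all $j$, provided $p_i>1$;
\item for every $z\in\M$ there is an $i$ such that $W_{p_i}(z,\nu_j)\ge\frac12m^{-1/p_i}R_i$ for all $j\ne i$.
\end{enumerate}
If all $p_i>1$, the same holds in {\rm(W)} over any $E$ containing a circuit of order $m$.
\end{lem}
\begin{proof}
We first treat (W) with all $p_i>1$. Put $\theta_i=1/p_i$, and choose $\Lambda>1$ with $\Lambda^{-(\theta_i-\theta_k)^2}<\epsilon/(2m)$ for all $i\ne k$.

\emph{A partition of unity.} Let $L>0$ be smaller than the length of every link. Shorten each link of colour $k$ to its central part of length $L_k=L\Lambda^{\theta_k^2-2\theta_k}\le L$, and add the two outer parts to the adjacent nodes. By compactness, there is a $\gamma>0$ such that two points of the circuit at distance less than $\gamma$ lie in one node or on one of the original links. Define $f_i$ on the circuit to be $1$ on $Q_i$, $0$ on the other nodes, and affine on each shortened link. Then $0\le f_i\le1$, $\sum_if_i=1$, and $f_i$ vanishes on the links of colour $i$.

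\emph{The measures.} Divide each shortened link of colour $k$ into $N_k=\lceil N\Lambda^{-2\theta_k}\rceil$ equal steps. The \emph{cost} of a chain of points for the exponent $p_i$ is the $\ell^{p_i}$ norm of its step lengths. For such a link, it is
\[
c_{ki}=L_kN_k^{\theta_i-1}\sim LN^{\theta_i-1}\Lambda^{(\theta_i-\theta_k)^2-\theta_i^2}\qquad(N\to\infty).
\]
Let $r_i=\min_{k\ne i}c_{ki}$. Since $\theta_i<1$, we can fix $N$ so large that $r_i\le\gamma$ and $c_{ii}\le\epsilon r_i/(2m)$ for all $i$.

In each $Q_j$, mark a point $x_j$ and the endpoints of the shortened links. A chain of mesh $\beta$ along a path of length $B$ has cost at most $B^{\theta_i}\beta^{1-\theta_i}$. So any two marked points of a node can be joined, inside it, by a chain of cost at most $\epsilon r_i/(2m)$ for every $i$. Let $S$ be the finite set of all points of these chains and all division points of the links. With $n=|S|+1$, define
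\[
\nu_j=\frac1n\Big(\delta_{x_j}+\sum_{x\in S}\delta_x\Big),\qquad R_i=n^{-\theta_i}r_i.
\]

\emph{Proof of (a) and (b).} Take a chain in $S$ from $x_j$ to $x_{j'}$ and erase its loops. Moving one atom along each step transports $\nu_j$ to $\nu_{j'}$. Hence $W_{p_i}(\nu_j,\nu_{j'})$ is at most $n^{-\theta_i}$ times the cost of the chain. If $j,j'\ne i$, there is a chain through at most $m$ nodes and at most $m$ links, all of colour $i$. This gives (a). For (b), let $k\ne i$ attain the minimum defining $r_i$. Leave $Q_i$ by a link of colour $k$, which exists by (ii), and continue along links of colour $i$.

\emph{Proof of (c).} We claim that, for $x,y\in S$ with $f_i(x)\ne f_i(y)$,
\begin{equation}\label{eq:pot}
d(x,y)\ge r_i|f_i(x)-f_i(y)|^{\theta_i}.
\end{equation}
This is clear if $d(x,y)\ge\gamma$. Otherwise $x$ and $y$ lie on one original link, of some colour $k\ne i$, with $u\ge1$ whole steps of the shortened link between them. Then $|f_i(x)-f_i(y)|=u/N_k$ and $d(x,y)\ge uL_k/N_k\ge c_{ki}(u/N_k)^{\theta_i}$, which proves the claim.

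Let $\pi:E\to S$ be a measurable nearest point map, so that $d(x,\pi(y))\le2d(x,y)$ for $x\in S$. Given $z$, the numbers
\[
u_i=n\int f_i\circ\pi\,dz-\sum_{x\in S}f_i(x)
\]
add up to $1$. Choose $i$ with $u_i\ge1/m$. For $j\ne i$ we have $f_i(x_j)=0$. Hence every coupling $(X,Y)$ of $\nu_j$ and $z$ satisfies
\[
\mathbb E\,|f_i(\pi(Y))-f_i(X)|\ge\frac1{mn}.
\]
By \eqref{eq:pot}, $2\|d(X,Y)\|_{p_i}\ge r_i(mn)^{-\theta_i}$, also when $p_i=\infty$. This is (c).

\emph{The exponent $1$.} Suppose that $p_1=1$, and use the planar circuit of Lemma \ref{lem:circuit}, with the links shortened as above. Every circle borders the unbounded face. We can therefore join the circles of $Q_2,\dots,Q_m$ to a common point $o$ by polygonal arcs in that face, disjoint except at $o$ and disjoint from the original links. Extend $f_1$ by zero on these arcs. It is Lipschitz on the circuit, by the choice of $\gamma$. The extension is Lipschitz too, because the arcs are at positive distance from $\{f_1\ne0\}$. Define $r_1$ as the reciprocal of its Lipschitz constant.

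Cut the $j$th arc at a point $x_j\ne o$ within $\epsilon r_1/2$ of $o$, and add its initial part to $Q_j$. Decrease $\gamma$ as needed, and continue the construction with the requirements on $N$ and on the chains imposed only for $i\ge2$. For $i=1$, inequality \eqref{eq:pot} is the Lipschitz bound, and (a) follows by moving one atom directly from $x_j$ to $x_{j'}$.

\emph{Persistence diagrams.} Carry out the construction in the plane, regard $n\nu_j$ as a multiset of $n$ points, and take $R_i=r_i$. Let $R=\max_ir_i$, and translate $S$ above the diagonal, to distance more than $2R$ from it. Properties (a) and (b) still hold. Given a diagram $z$, let $z'$ consist of its points at distance less than $R$ from $S$. A matching of $z$ with $n\nu_j$ of cost less than $R$ must restrict to a bijection between $z'$ and $n\nu_j$. So (c) is immediate unless $z'$ has exactly $n$ points. In that case it follows from (c) for the empirical measure of $z'$.
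\end{proof}

It follows that Lemma \ref{lem:finite}, which uses no relation between the metrics, allows the largest possible number of outliers.

\begin{thm}\label{thm:plane}
Consider {\rm(D)}, or {\rm(W)} over a normed space of finite dimension at least two. If $\PP\subset[1,\infty]$ has $m\ge3$ elements, a rule tolerating $b$ outliers on $\PP$ exists if and only if $b<K/m$. If $\PP$ is infinite, no rule tolerates one outlier, for any $K\ge2$.
\end{thm}
\begin{proof}
Sufficiency is Lemma \ref{lem:finite}. If $mb\ge K$, give the rule a list of $K$ inputs from Lemma \ref{lem:simplex} in which each $\nu_j$ occurs at most $b$ times. Let $i$ be given by (c) for the output. Apply \eqref{eq:def} with $p=p_i$, with $\eta=\nu_j$ for some $j\ne i$, and with $I$ the set of positions not holding $\nu_i$. By (a) and (c), $C\ge1/(2m\epsilon)$, and $\epsilon$ is arbitrary. If $\PP$ is infinite, take $m\ge\max(K,3)$ of its elements.
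\end{proof}

\begin{thm}\label{thm:char}
In {\rm(W)}, let $E$ be geodesic. Rules tolerating $b$ outliers on $[1,\infty]$ exist for all $K$ and all $b<K/2$ if and only if $E$ is a tree. If $E$ is not a tree, no rule tolerates $b\ge K/3$ outliers on any three exponents in $(1,\infty]$.
\end{thm}
\begin{proof}
For trees, use Theorem \ref{thm:tree}. Otherwise Lemma \ref{lem:circuit} gives a circuit of order $3$, and the preceding proof applies with $m=3$. The case $K=3$, $b=1$ completes the equivalence.
\end{proof}

\section{Applications to confidence bounds}

Now let the inputs $\mu_1,\dots,\mu_K$ be i.i.d.\ estimators of $\mu\in\M$, and put $\sigma_p^2=\mathbb E\,d_p^2(\mu_1,\mu)$. Each input is farther than $2\sigma_p$ from $\mu$ with probability at most $1/4$. By Hoeffding's inequality, a majority is within $2\sigma_p$ with probability at least $1-e^{-K/8}$. This is the binomial argument of \cite{CJM}, and it gives the following.

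\begin{cor}
Let $K=\lceil8\log(1/\delta)\rceil$. In {\rm(F)}, the estimator \eqref{eq:agg}, which does not depend on $p$, satisfies for each $p\in[1,\infty]$
\[
d_p(\hat\mu,\mu)\le124\,\sigma_p
\]
on an event of probability at least $1-\delta$. In {\rm(W)} over a tree, the same holds with constant $744$.
\end{cor}

For the rest of this section we are in the setting of Theorem \ref{thm:plane}. Given constants $(C_p)_{p\in\PP}$, the best failure probability that a rule can guarantee is
\[
\delta_K=\inf_T\ \sup\ \mathbb P\big(W_p(T(\mu_1,\dots,\mu_K),\mu)>C_p\sigma_p\big).
\]
The supremum is over $p\in\PP$, $\mu\in\M$ and the law of $\mu_1$. Since it is outside the probability, the lower bounds below do not come from a union over exponents.

\begin{lem}\label{lem:test}
Let $p_1,\dots,p_m\in\PP\cap(1,\infty]$ be distinct, with $m\ge3$, and suppose that $C_{p_i}\le x\,m^{1/2-1/p_i}$ for all $i$. Let $w=\min\{1,(2x)^{-2}\}$, and let $M$ be the largest multiplicity among $K$ independent uniform draws from $[m]$. Then $\delta_K\ge\mathbb E\,w^M/m$.
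\end{lem}
\begin{proof}
Fix $0<v<w$, and take $\nu_1,\dots,\nu_m$ from Lemma \ref{lem:simplex}. Let $P_i$ give mass $v/m$ to $\nu_i$ and share the rest equally among the other $\nu_j$. Take one of these others as the target $\mu$. By (a) and (b), under $P_i$,
\[
\sigma_{p_i}^2\le\big((1+\epsilon)^2v/m+\epsilon^2\big)R_i^2.
\]
So $C_{p_i}\sigma_{p_i}<\frac12m^{-1/p_i}R_i$ for all $i$ when $\epsilon$ is small. By (c), each of the $m^K$ lists of inputs makes a given rule fail for at least one pair $(P_i,p_i)$. Under every $P_i$, a list with largest multiplicity $M$ has probability at least $m^{-K}v^M$. The $m$ failure probabilities therefore add up to at least $\mathbb E\,v^M$. Let $v\uparrow w$.
\end{proof}

\begin{thm}\label{thm:price}
Consider {\rm(W)} over a normed space of finite dimension at least two. Let $\PP\subset[2,\infty]$ have $m\ge3$ elements, and let $C_p=x\,m^{1/2-1/p}$. If $0<x\le1/2$, then $\delta_K\ge1/m$ for every $K$. If $x\ge1/2$, then
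\[
\frac1m\Big(\frac1{2x}\Big)^{4K/m+2\log m}\le\delta_K\le\Big(\frac7x\Big)^{K/m}.
\]
The lower bounds also hold in {\rm(D)}.
\end{thm}
\begin{proof}
Each multiplicity in Lemma \ref{lem:test} is binomial with parameters $K$ and $1/m$. Thus $\mathbb EM\le\log\mathbb Ee^M\le\log m+(e-1)K/m$. The lower bounds follow from Jensen's inequality $\mathbb Ew^M\ge w^{\mathbb EM}$.

For the upper bound, we may assume $x>7$. Let $b=\lfloor K/(2m)\rfloor$, take the sets $I_p$ from the proof of Lemma \ref{lem:finite}, and let $J=\bigcap_pI_p$. Then $|J|\ge K/2$. Return the mixture $T=|J|^{-1}\sum_{j\in J}\mu_j$.

Fix $p$ with $0<\sigma_p<\infty$, the other cases being trivial. Set $t=x\sqrt m\,\sigma_p/3$ and
\[
\xi_j=\min\{1,W_p^2(\mu_j,\mu)/t^2\}.
\]
The $\xi_j$ are independent, lie in $[0,1]$, and have mean at most $9/(x^2m)$. By Chernoff's inequality,
\[
\mathbb P\Big(\sum_j\xi_j>\frac K{2m}\Big)\le\Big(\frac{18e}{x^2}\Big)^{K/(2m)}\le\Big(\frac7x\Big)^{K/m}.
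\]
Outside this event, at most $b$ inputs are farther than $t$ from $\mu$. As in Lemma \ref{lem:finite}, $W_p(\mu_j,\mu)\le3t$ for all $j\in J$. This settles $p=\infty$. For $2\le p<\infty$, it gives $W_p^p(\mu_j,\mu)\le(3t)^p\xi_j$ on $J$. By convexity,
\[
W_p^p(T,\mu)\le\frac2K(3t)^p\sum_j\xi_j\le\frac{(3t)^p}m=(C_p\sigma_p)^p.\qedhere
\]
\end{proof}

\begin{remark}
Take $x=20$. Then $\lceil m\log(1/\delta)\rceil$ groups suffice for confidence $1-\delta$, and $m\log(1/\delta)/30$ groups are necessary when $\delta\le m^{-17}$. The first assertion of the theorem shows that no number of groups removes the factor $m^{1/2-1/p}$.
\end{remark}

\begin{cor}\label{cor:none}
In the setting of Theorem \ref{thm:plane}, let $C_p=C\ge1$ for all $p\in\PP$. If $\PP$ is infinite, then $\delta_K\ge1/(8C^2K^4)$ for $K\ge2$. If $\PP$ contains arbitrarily large finite exponents, then for every $K$
\[
\frac1{4C^2+1}\le\delta_K\le\frac1{C^2}.
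\]
\end{cor}
\begin{proof}
For the first claim, use Lemma \ref{lem:test} with $m=K^2$ and $x=C\sqrt m$, noting that $\mathbb P(M=1)\ge1/2$. For the second, take $m=\lfloor4C^2\rfloor+1$ and exponents so large that $C\le\frac12m^{1/2-1/p_i}$. Lemma \ref{lem:test} with $x=1/2$ gives $\delta_K\ge1/m$. The upper bound is Markov's inequality for the rule that returns $\mu_1$.
\end{proof}

For one exponent and $C=4$, GROS fails with probability at most $e^{-K/8}$. By Corollary \ref{cor:none}, a rule for persistence diagrams that is not told the exponent has worst-case failure probability at least $1/65$, however many groups it uses.

\section{Concluding remarks}

The regression and topological applications of GROS give opposite answers to our question. Regression functions can be aggregated before the exponent is chosen, at the cost of an absolute constant. For general persistence diagrams, the exponents of interest must be declared in advance, and the tolerable proportion of outliers is inversely proportional to their number.

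The lower bounds concern rules that, like GROS, see only the group estimators and must work for all their laws. The examples have many points at different scales, so more may be possible for regular densities or for diagrams with few points. We have not optimized the constants $62$ and $372$, and we have not determined the exact tolerance for measures on a circle. For diagrams, returning any $\mu_j$ with $j\in J$ gives the upper bound of Theorem \ref{thm:price} with $m^{1/2}$ in place of $m^{1/2-1/p}$. The correct power for finite $p$ remains open.

\end{document}
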